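# The Price of Irrevocable Allocation in Flexible Resource Portfolios

Claude

*Autonomous unpublished manuscript*

We study flexible capacity portfolios when requests must be assigned on arrival, without knowledge of later demand. Each unit of capacity serves one request, the cost of a unit is additive in its skills, and all sales are equally valuable. We prove that every portfolio can be redesigned, with the same number of units, so that irrevocable allocation achieves a fraction $1-\varepsilon$ of the expected sales that the original achieves in hindsight. As $\varepsilon\to0$, the worst-case factor by which spending on skills must grow is $(\frac12+o(1))\ln^2(1/\varepsilon)$ for arbitrary demand, and $\Theta(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ for stationary Poisson demand with arbitrary rates. For symmetric Poisson systems with many products, a fixed demand rate per product and a vanishing cost per skill, we also find the optimal excess cost to first order. In these systems the flexibility levels of every asymptotically optimal portfolio follow Zipf's law, and portfolios of similarly flexible resources are worse by a polynomial factor.

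*Key words:* Flexibility, dynamic allocation, capacity portfolios, online matching

## 1. Introduction

We consider a firm that sells $n$ products and chooses, for each unit of capacity, the set of products that the unit can process. Jordan and Graves (1995) showed that a little flexibility, spread evenly in a chain, performs well when capacity is allocated after all demand is known. Bassamboo, Randhawa and Van Mieghem (2010) proved that in symmetric newsvendor networks it is optimal to invest in at most two adjacent levels of flexibility. Bassamboo, Chu and Randhawa (2013) traced this to the submodularity of performance regions. They showed that, for any demand distribution and any supermodular resource cost, some optimal portfolio contains no resource that has all the skills of another and at least two more. Ameen, Sentenac and Yu (2026) prove a related uniformity principle for static spatial matching.

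Bassamboo, Chu and Randhawa (2013) leave open what happens when current allocations restrict future ones, as they do for inventory. In this paper we address that question for a selling season without replenishment, with additive skill costs and equally valuable sales. We first determine how much more flexibility is needed, in the worst case over all portfolios, to recover a fraction $1-\varepsilon$ of hindsight sales. Writing $L=\ln(1/\varepsilon)$, the factor is $(\frac12+o(1))L^2$ for arbitrary demand and $\Theta(L\ln L)$ for stationary Poisson demand. We then determine how flexibility should be distributed in symmetric Poisson systems with many products, a fixed rate per product and cheap skills. There the static principle is reversed: optimal portfolios spread their investment over many orders of magnitude of flexibility.

Two other lines of work are close. In process flexibility, Chen, Zhang and Zhou (2015) and Chen, Ma, Zhang and Zhou (2019) use random designs of average degree $O(L)$ to approach full flexibility in static systems. Asadpour, Wang and Zhang (2020) and Xu, Zhang, Zhang and Zhang (2020) show that chaining has bounded lost sales under online allocation when the network is fixed and volume grows. They count a link once per facility, whereas we follow Bassamboo, Chu and Randhawa (2013) in charging every unit for each of its skills.

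In hashing, Broder and Karlin (1990) and Fotakis, Pagh, Sanders and Spirakis (2005) pass keys through tables of decreasing size. The latter leave only a fraction $\varepsilon$ of the keys unplaced using $O(L^2)$ tables. Farach-Colton, Krapivin and Kuszmaul (2024) prove related upper and lower bounds of order $L^2$ on probe complexity. Our construction borrows this cascade, and the order $L^2$ for arbitrary demand is the counterpart of their bounds. To our knowledge, the comparison with an arbitrary portfolio, the sharp constant, the order $L\ln L$ for stationary demand and the structure of optimal portfolios are new.

Section 2 introduces graded portfolios and two tools for analyzing irrevocable allocation. Section 3 contains the main results, and Section 4 discusses their scope. Proofs are in the Appendix.

**Notation.** We write $x^+=\max(x,0)$ and $\lambda(r)=\sum_{i\in r}\lambda_i$. Except in Section 3.4 and the proof of Proposition 5, $L=\ln(1/\varepsilon)$, asymptotic statements refer to $\varepsilon\to0$, and implied constants are absolute.

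## 2. Irrevocable Allocation and Graded Portfolios

A resource is a set $r\subseteq\{1,\dots,n\}$ of products, called its *skills*. A portfolio $K=(r_1,\dots,r_m)$ consists of $m$ units, each of which can serve one request. Demand $D$ is a finite random sequence of requests, each with a product and an arrival time in $[0,1]$. Simultaneous requests are handled in their listed order. Demand does not depend on the firm's decisions.

Let $S(K,D)$ be the largest number of requests that $K$ can serve when $D$ is known. A *policy* $\pi$ assigns each request on arrival to a free unit with the required skill, or loses it. It may use the past, independent randomization and the law of $D$. We denote its sales by $S_\pi(K,D)$. A unit that is still free at the end of the season is *idle*.

**Definition 1.** Fix weights $h_i\ge0$, intensities $p_k\geq 0$ and deadlines $t_k\in[0,1]$. In the corresponding *graded portfolio*, unit $k$ receives skill $i$ with probability $1-e^{-p_kh_i}$, independently over $i$ and $k$. The *priority policy* assigns a request arriving at time $t$ to the free unit of highest index that has the required skill and satisfies $t\le t_k$.

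We will take $p_k$ roughly proportional to $1/k$, so the most flexible units are used last. Let $R_k$ be the set of requests not served by units $m,\dots,k+1$. Let $\mathcal H_k$ be the information consisting of $D$ and $r_m,\dots,r_{k+1}$. For a set $Q$ of requests, let $h(Q)$ be the sum of $h_i$ over the distinct products in $Q$.

A graded portfolio is *based on* a portfolio $B$ if both have $m$ units and $h_i$ is the number of units of $B$ with skill $i$. In that case we put $s=S(B,D)$ and
$$\Delta_k=\big(s-\text{number of requests served by units } m,\dots,k+1\big)^+ .$$
Thus $\Delta_m=s$, and the priority policy sells at least $s-\Delta_0$.

**Proposition 1 (Properties of graded portfolios).**

1. *The set $R_k$ is determined by $\mathcal H_k$. Unit $k$ serves the first request in $R_k$ that it can process, provided that it arrives by $t_k$. If $Q$ is determined by $\mathcal H_k$, then unit $k$ can process no request of $Q$ with conditional probability $e^{-p_kh(Q)}$.*

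*If the portfolio is based on $B$, then the following also hold.*

2. *We have $h(Q)\ge|Q|$ whenever $B$ can serve all of $Q$.*
3. *If $t_j=1$ for all $j\le k$, then $\mathbb E[\Delta_0\mid\mathcal H_k]\le(\Delta_k-k)^++\sum_{j\le k}e^{-jp_j}$.*
4. *If $t_k=1$ and $p_k\ge p$ for all $k$, and $ps\le1$, then $\mathbb E[\Delta_0\mid D]\le se^{-pm/2}$.*

The next result shows that grading is necessary when demand is unpredictable. Call demand *$\lambda$-dominated* if there are independent Poisson processes with rates $\lambda_i$ such that every request for product $i$ after time $0$ occurs at a point of process $i$, and, for every $t$, the points after $t$ are independent of the requests up to $t$.

**Proposition 2.** *Consider $\lambda$-dominated demand, any portfolio and any policy. Let $\Lambda>0$ and $0<\zeta\le1/e$. Suppose that the expected number of idle units is at most $\Lambda\zeta$, and that the expected number of units free at time $1-x$ is at least $\Lambda(x-\zeta)$ for all $x\in[0,1]$. Then*
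$$\#\{k:\lambda(r_k)>y\}\ \ge\ \frac{\Lambda}{y}\Big(\ln\frac1{\zeta y}-2\Big)\qquad\text{for }\ \ln\frac1\zeta\le y\le\frac1\zeta. \tag{1}$$
*Consequently, $\sum_k\lambda(r_k)\ge(\frac12-o(1))\Lambda\ln^2(1/\zeta)$ as $\zeta\to0$.*

### 2.1. Example 1: The static principle fails

Suppose that a request for product 1 is followed by a request for a uniformly chosen product in $\{1,2,3\}$, and that both must be served. A unit costs $c+\delta|r|$, with $c,\delta>0$. In hindsight, the cheapest feasible portfolios are $(\{1,2\},\{1,3\})$ and $(\{1\},\{1,2,3\})$. The exchange argument of Bassamboo, Chu and Randhawa (2013) replaces the second by the first.

Under irrevocable allocation, the unit left after the first request must have all three skills. The unique optimal portfolio is therefore $(\{1\},\{1,2,3\})$, and the conclusion of their Proposition 3 fails.

## 3. The Price of Irrevocability and Optimal Flexibility Configurations

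Section 3.1 defines the price of irrevocability. Sections 3.2 and 3.3 determine it for arbitrary and for stationary demand. Section 3.4 characterizes optimal portfolios in a symmetric system.

### 3.1. The model

A unit with skills $r$ costs $c+f(r)$, where $f(r)=\sum_{i\in r}w_i$ and $w_i\ge0$. This cost is modular, so the static theory applies to it. The *flexibility cost* of a portfolio is $f(K)=\sum_kf(r_k)$. Since $1-e^{-z}\le z$, a graded portfolio based on $B$ satisfies
$$\mathbb E f(K)\le f(B)\sum_kp_k. \tag{2}$$

**Definition 2.** The *price of irrevocability* $\Phi(\varepsilon)$ is the infimum of the numbers $F$ with the following property. For every $n$, all skill costs $w_i$, every demand law and every portfolio $B$, there are a deterministic portfolio $K$ with as many units as $B$ and a policy $\pi$ such that
$$f(K)\le F f(B)\qquad\text{and}\qquad\mathbb E S_\pi(K,D)\ge(1-\varepsilon)\,\mathbb E S(B,D). \tag{3}$$
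We define $\Phi_{\rm st}(\varepsilon)$ in the same way for *stationary demand*, in which the products arrive as independent Poisson processes with arbitrary constant rates $\lambda_i$.

In particular, $B$ may be an optimal portfolio for the static problem.

### 3.2. Analysis for arbitrary demand

**Proposition 3.** *We have $\Phi(\varepsilon)=(\frac12+o(1))\ln^2(1/\varepsilon)$. Moreover, there is a graded portfolio, depending only on $B$ and $\varepsilon$, whose expected flexibility cost is at most $(\frac12+o(1))L^2f(B)$ and whose expected sales are at least $(1-\varepsilon)S(B,D)$ for every fixed sequence $D$.*

The intuition is as follows. When a fraction $x$ of the capacity remains, it faces a fraction $x$ of the demand. To leave only a fraction $\varepsilon$ idle, each remaining unit must expect about $\ln(x/\varepsilon)$ requests that it can process. It therefore needs $x^{-1}\ln(x/\varepsilon)$ times as many skills as a unit that expects one request in the whole season. The integral of this quantity over $[\varepsilon,1]$ is $\frac12L^2$.

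### 3.3. Analysis for stationary demand

Stationarity removes almost a full factor of $L$, whatever the network and the rates.

**Proposition 4.** *We have $\Phi_{\rm st}(\varepsilon)=\Theta\big(\ln(1/\varepsilon)\ln\ln(1/\varepsilon)\big)$.*

Informally, a portfolio that is rarely idle in hindsight under Poisson demand has already paid for protection against randomness. The dynamic portfolio can reuse this protection at each of the $O(L)$ dyadic scales of remaining capacity. The protection may, however, rest on a hierarchy of ever rarer products, each of which absorbs the units left over by the preceding ones. A dynamic policy must then work through the hierarchy in stages. The leftover fraction can be squared at each stage, which accounts for the factor $\ln L$.

The lower bounds in Propositions 3 and 4 remain valid when all skills have the same cost.

### 3.4. Optimal portfolios in a symmetric system

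We now let the firm choose the number of units as well. All products have Poisson rate $\lambda>0$, a unit costs $c+\delta|r|$ with $0<\delta\le1$, and each lost request costs $c'>c>0$. Subtracting the unavoidable cost $c\lambda n$ from the expected total cost gives the *excess cost*
$$X(K,\pi)=c\,\mathbb E[\text{idle units}]+(c'-c)\,\mathbb E[\text{lost requests}]+\delta\sum_k|r_k|. \tag{4}$$

**Proposition 5.** *Fix $c$, $c'$ and $\lambda$. There is a function $n_0(\delta)$ such that parts 1 and 2 hold as $\delta\to0$ with $n\ge n_0(\delta)$.*

1. *The minimum excess cost is $(\frac12+o(1))\,n\delta\ln^2(1/\delta)$.*
2. *Consider any portfolios and policies that attain this value to first order. Fix $\beta\in(0,1)$ and put $d=\delta^{-\beta}$. The number of units with more than $d$ skills is $n\,d^{-1+o(1)}$, and these units hold a fraction $(1-\beta)^2+o(1)$ of all skills.*
3. *There is a constant $C=C(c,c',\lambda)>0$ such that, for all $n$, $\delta$ and $\Gamma\ge1$, a portfolio in which no unit has more than $\Gamma$ times the average number of skills has excess cost at least $Cn\sqrt{\delta/\Gamma}$ under every policy.*

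Part 2 is Zipf's law: the $k$th most flexible unit has roughly $n/k$ skills. A portfolio with two adjacent positive levels of flexibility falls under part 3 with $\Gamma=2$. Its excess cost therefore exceeds the optimum by a factor of at least $\delta^{-1/2+o(1)}$.

## 4. Conclusion

This paper measures the cost of irrevocable allocation in terms of flexibility. With additive skill costs, a polylogarithmic increase in flexibility recovers almost all the hindsight sales of any portfolio. We identify the worst-case increase to first order for arbitrary demand, and up to a constant for stationary demand. In the symmetric regime of Section 3.4, the additional flexibility must be distributed very unevenly.

Our guarantees concern total sales within one season. They apply cycle by cycle if stock is fully restored between cycles. They do not cover product-specific shortage costs, overlapping lead times or servers that are released after service. We have not optimized the constants in Proposition 4, and its leading constant remains open.

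## Appendix. Proofs

Throughout, $\varepsilon$ is sufficiently small and $\nu=\mathbb ES(B,D)$. We use the inequality $1-e^{-z}\ge\frac12\min(z,1)$ for $z\ge0$, and two concentration bounds.

First, suppose that at most $N$ events are revealed in sequence, each with conditional probability at most $q$. The number that occur is dominated by a binomial variable, so the Chernoff bound gives
$$\mathbb P(\text{at least } b \text{ occur})\le2^{-b}\qquad\text{for } b\ge6Nq. \tag{5}$$

Second, Boucheron, Lugosi and Massart (2000) prove that the size $Z$ of a largest subset with a hereditary property, in a finite independent sample, satisfies $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-t^2/(2\mathbb EZ+2t/3))$. Being servable by $B$ is hereditary. Poisson demand counts are a limit of counts from independent trials, each producing at most one request. Hence, for stationary demand and $t>0$,
$$\mathbb P(s\ge\nu+t)\le\exp\big(-t^2/(2\nu+2t/3)\big). \tag{6}$$

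**Proof of Proposition 1.** Under a priority rule, lower units do not affect higher ones, and the requests offered to unit $k$ are exactly those in $R_k$. Part 1 follows because $r_k$ is independent of $\mathcal H_k$. This unit-by-unit view of a priority rule goes back to Karp, Vazirani and Vazirani (1990). Part 2 holds because $B$ can serve at most $h_i$ requests for product $i$.

For parts 3 and 4, let $M$ be a set of $s$ requests that $B$ can serve. Then $|R_j\cap M|\ge\Delta_j$. By parts 1 and 2, a unit $j$ with deadline 1 is idle with conditional probability at most $e^{-p_j\Delta_j}$.

Put $Y_j=(\Delta_j-j)^+$. If $\Delta_j<j$, then $Y_{j-1}=0$. If $\Delta_j\ge j$, then $Y_{j-1}$ equals $Y_j+1$ when unit $j$ is idle and $Y_j$ otherwise. Thus $\mathbb E[Y_{j-1}\mid\mathcal H_j]\le Y_j+e^{-jp_j}$, which gives part 3.

In part 4, unit $j$ is used with conditional probability at least $p\Delta_j/2$. So $\mathbb E[\Delta_{j-1}\mid\mathcal H_j]\le e^{-p/2}\Delta_j$, and we iterate. ∎

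**Proof of Proposition 2.** Let $T(y)$ be the left side of (1), and put $x=y^{-1}\ln(1/(\zeta y))\in[0,1]$. A unit with $\lambda(r)\le y$ that is free at time $1-x$ sees no further request that it can process with conditional probability at least $e^{-xy}=\zeta y$. Hence
$$\Lambda\zeta\ge\zeta y\,\big(\Lambda(x-\zeta)-T(y)\big).$$
Since $\zeta\le1/y$, this gives (1). Finally, with $a=\ln(1/\zeta)-\ln\ln(1/\zeta)$,
$$\sum_k\lambda(r_k)=\int_0^\infty T(y)\,dy\ge\Lambda\big(\tfrac12a^2-2a\big).\qquad∎$$

**Proof of Proposition 3.** *Upper bound.* Put $\kappa=\varepsilon m/L^4$. Use the graded portfolio based on $B$ with all deadlines equal to 1 and
$$p_k=\frac{\ln(1+k/\kappa)}k+\frac{4L}m .$$
Since $\ln(1+y)/y$ is decreasing,
$$\sum_kp_k\le4L+\int_0^{m/\kappa}\frac{\ln(1+y)}y\,dy\le4L+2+\tfrac12\ln^2\frac m\kappa=\tfrac12L^2+O(L\ln L).$$

Fix $D$. If $s\ge m/(4L)$, Proposition 1(3) gives
$$\mathbb E[\Delta_0\mid D]\le\sum_{k\le m}\frac\kappa{\kappa+k}\le\kappa\ln\Big(1+\frac m\kappa\Big)\le2L\kappa\le\frac{8\varepsilon s}{L^2}.$$
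Otherwise, Proposition 1(4) gives the smaller bound $\varepsilon^2s$. With (2), this proves the statement about fixed sequences.

Now fix a demand law. By Markov's inequality, the events
$$f(K)>(1+1/L)\,\mathbb Ef(K)\qquad\text{and}\qquad\mathbb E[\Delta_0\mid K]>2(L+1)\,\mathbb E\Delta_0 \tag{7}$$
have probabilities whose sum is less than 1. A realization of $K$ that avoids both satisfies (3) with $F=(\frac12+o(1))L^2$.

*Lower bound.* Take products $0,1,\dots,n$, with $w_0=0$ and all other $w_i=1$. Let $B$ consist of the $n$ units $\{0,i\}$, so that $f(B)=n$. Put $\rho=1/L$. At time 0 there are $\lfloor ne^{-\rho}\rfloor$ requests for product 0. Each product $i\ge1$ is requested once, at the first point of its own Poisson process of rate $\rho$, if that point lies in $(0,1]$.

In hindsight, $B$ serves the smaller of $n$ and the total number of requests. So $\nu=n-O(\sqrt n)$. For large $n$, any $K$ and $\pi$ satisfying (3) therefore leave at most $2\varepsilon n$ units idle in expectation.

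The expected number of units free at time $1-x$ is at least
$$n-ne^{-\rho}-n\big(1-e^{-\rho(1-x)}\big)\ge n\rho e^{-\rho}x.$$
Proposition 2 applies with $\lambda_0=0$, $\lambda_i=\rho$ for $i\geq1$, $\Lambda=n\rho e^{-\rho}$ and $\zeta=2\varepsilon e^\rho/\rho$. As $\sum_k\lambda(r_k)=\rho f(K)$, it gives $f(K)\ge(\frac12-o(1))L^2n$.

For equal skill costs, replace each product $i\ge1$ by $W$ equally likely variants, and let every skill cost 1. Then $f(B)=n(W+1)$, and the same argument gives $f(K)\ge(\frac12-o(1))L^2nW$. Let $W\to\infty$. ∎

The upper bound in Proposition 4 rests on the following lemma. It shows that if $B$ is rarely idle in hindsight, then a short interval of demand has large weight even after some requests are removed.

**Lemma 1.** *Let demand be stationary, let $h_i$ count the units of $B$ with skill $i$, and put $u=1-\nu/m$. Suppose that $100\le\theta\le1/u$, and fix a time interval of length $\tau\le1/\ln\theta$. With probability at least $1-e^{-\tau m/(8\theta)}$, every set $Q$ obtained from the requests in this interval by deleting at most $\tau m/(16\theta)$ of them satisfies $h(Q)\ge\tau m\ln\theta/64$.*

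*Proof.* We first show that
$$G:=\sum_i\min(h_i/\tau,\ \theta\lambda_i,\ h_i\lambda_i)\ge\tfrac14m\ln\theta. \tag{8}$$
Suppose not. Partition the products into $A_1,A_2,A_3$ according to which of the three terms attains the minimum. At most $\sum_{A_1}h_i\le\tau G\le m/4$ units of $B$ have a skill in $A_1$. Since $\sum_{A_3}h_i\lambda_i\le G$, at most $m/2$ units $r$ of $B$ have $\lambda(r\cap A_3)>\frac12\ln\theta$.

At least $m/4$ units remain. Each of them, with probability at least $\theta^{-1/2}$, can process no arriving request outside $A_2$. The expected number of requests in $A_2$ is at most $G/\theta$. Therefore
$$u\ge\frac1{4\sqrt\theta}-\frac{\ln\theta}{4\theta}>\frac1\theta,$$
where we used $\theta\ge100$. This contradiction proves (8).

Next, let $P$ be Poisson with mean $\mu$, let $y\ge0$, and put $z=\min(y,\mu,y\mu)$. Then
$$\mathbb Ee^{-\min(y,P)}\le e^{-z/4}. \tag{9}$$
There are three cases:

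- If $y\le1$, the left side equals $1-(1-e^{-y})(1-e^{-\mu})\le1-z/4$.
- If $y>1$ and $z\le2$, it is at most $1-(1-e^{-1})(1-e^{-z})\le1-z/4$.
- If $z>2$, it is at most $e^{-y}+e^{-(1-1/e)\mu}\le2e^{-0.63z}\le e^{-z/4}$.

Let $P_i$ be the number of requests for product $i$ in the interval, and put $Y=\sum_i\min(h_i,\theta P_i)$. By independence and (9), $\mathbb Ee^{-Y/\theta}\le e^{-\tau G/(4\theta)}$. With (8), Markov's inequality gives
$$\mathbb P\big(Y\le\tau m\ln\theta/32\big)\le e^{-\tau m\ln\theta/(32\theta)}.$$
After $b$ deletions we have $h(Q)\ge Y-\theta b$. The lemma follows because $\ln\theta\ge4$. ∎

**Proof of Proposition 4, upper bound.** By (2) and the argument at (7), it suffices to find a graded portfolio based on $B$ with $\sum_kp_k=O(L\ln L)$ and $\mathbb E\Delta_0\le\varepsilon^{3/2}\nu$.

*Step 1: Small or lightly loaded systems.* In this step all deadlines equal 1. If $m\le L^4$, take $p_k=4L/k$. Then $\sum_kp_k=O(L\ln L)$. Proposition 1(3), together with $\Delta_0\le s$, gives $\mathbb E[\Delta_0\mid D]\le L^4\varepsilon^4s$.

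If $m>L^4$ and $\nu\le m/(16L)$, take $p_k=4L/m$ and put $a=m/(4L)$. Proposition 1(4) gives $\mathbb E\Delta_0\le\varepsilon^2\nu+m\,\mathbb P(s>a)$. Restarting the Poisson processes at the first request that $B$ can process, and then using (6) with $t=m/(8L)$, we obtain
$$m\,\mathbb P(s>a)\le m\,\mathbb P(s\ge1)\,\mathbb P(s>a-1)\le\nu\, m e^{-m/(16L)}\le\varepsilon^2\nu .$$

We may now assume that $m>L^4$ and $\nu>m/(16L)$. It then suffices to achieve $\mathbb E\Delta_0=O(\varepsilon^2m)$.

*Step 2: The portfolio.* Put $J=\lceil\log_2L\rceil$ and $N_0=\max(L^4,\varepsilon^2m)$. For each $N\in\{m,m/2,m/4,\dots\}$ with $N\ge N_0$, let *tier $N$* consist of the units with $N/2<k\le N$. Writing $x=N/m$, give these units the deadline $1-x/32$ and the intensity $p_k=\gamma_N/N$, where
$$\gamma_N=\begin{cases}32L,&\text{if } x>1/L,\\ 2^{16}\,(J+L/\ln N),&\text{if } x\le1/L.\end{cases}$$
The remaining units are $1,\dots,k_0$, where $N_0/2-1<k_0<N_0$. Give them deadline 1 and intensity $p_k=4L/(k+\varepsilon^2m)$.

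There are $O(L)$ tiers, of which $O(\ln L)$ have $x>1/L$. The values $\ln N$ exceed 1 and form an arithmetic progression with difference $\ln2$, so $\sum_N1/\ln N=O(\ln L)$. The tiers thus contribute $O(L\ln L)$ to $\sum_kp_k$, and so do the remaining units.

Also, $\sum_{k\le k_0}e^{-kp_k}\le\varepsilon^2m+me^{-2L}=2\varepsilon^2m$. By Proposition 1(3), it remains to prove that
$$\mathbb E(\Delta_{k_0}-k_0)^+=O(\varepsilon^2m). \tag{10}$$

*Step 3: Needed units are rarely idle.* Call unit $k$ of tier $N$ *needed* if $\Delta_k\ge N/4$. If a unit is needed, so are all higher units of its tier. Let $q_k$ be the conditional probability, given $\mathcal H_k$, that unit $k$ is idle. With $u=1-\nu/m$, define
$$q=\begin{cases}\varepsilon^4,&\text{if } u\le\max(\varepsilon,m^{-1/4}),\\ u/100,&\text{otherwise.}\end{cases}$$
Note that $\varepsilon^4\le q\le1/100$. We claim that
$$\mathbb P(\,q_k\le q\text{ for every needed unit } k\,)\ge1-\varepsilon^2. \tag{11}$$

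Fix a tier $N$. We will discard $O(J)$ events, each of probability at most $\exp(-N^{1/3})\le\exp(-L^{4/3})$. Their total probability over all tiers is less than $\varepsilon^2$.

Generate demand by first drawing the requests and then giving them independent uniform arrival times. Before drawing the times, choose a set $M$ of $s$ requests that $B$ can serve, and regard $M$ as part of $D$. Except with probability $e^{-N/48}$, at most $N/8$ requests of $M$ arrive after time $1-x/16$. Discard the exception.

For a needed unit $k$, the set $R_k$ now contains at least $N/8$ requests of $M$ that arrive by time $1-x/16$. By Proposition 1, the unit can process none of them with conditional probability at most
$$e^{-\gamma_N/8}. \tag{12}$$
If $x>1/L$, this equals $\varepsilon^4$. In all cases it is at most $L^{-4}$, which is at most $q$ if $u>1/L$. So we may assume that $x\le1/L$ and $u\le1/L$.

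Put
$$\Theta=\min(1/u,\ 1/\varepsilon,\ \sqrt N),\qquad\theta_\ell=\min\big(L^{2^{\ell-1}},\Theta\big),\qquad b_\ell=\frac N{1024J\theta_\ell}$$
for $1\le\ell\le J+1$. Then $\theta_1=L$, $\theta_{\ell+1}\le\theta_\ell^2$, $\theta_{J+1}=\Theta$ and $b_\ell\ge2N^{1/3}$.

Divide $(1-x/16,\,1-x/32]$ into consecutive windows $W_1,\dots,W_{J+1}$. The first $J$ have length $\tau_\ell=x/(64J)$, and the last has length $\tau_{J+1}=x/64$. Higher tiers serve no request in these windows, because their deadlines have passed. Apply Lemma 1 to each $W_\ell$ with parameter $\theta_\ell$, and discard the exceptions. Then
$$h(R_k\cap W_\ell)\ge\tau_\ell m\ln\theta_\ell/64 \tag{13}$$
whenever at most $b_\ell$ requests in $W_\ell$ are served by units higher than $k$.

Say that unit $k$ *reaches* $W_\ell$ if it can process no request of $R_k$ that arrives before $W_\ell$. Only units that reach $W_\ell$ can serve requests in it. We show by induction that, after discarding one more event for each $\ell$, at most $b_\ell$ needed units of the tier reach $W_\ell$. For $\ell=1$ this follows from (12) and (5), since $6NL^{-4}\le b_1$.

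For the inductive step, with $\ell\le J$, let $E_k$ be the event that (13) holds and unit $k$ can process no request in $R_k\cap W_\ell$. Whether (13) holds is determined by $\mathcal H_k$. Thus, without conditioning on any discarded event,
$$\mathbb P(E_k\mid\mathcal H_k)\le\exp\Big(-\frac{\gamma_N\ln\theta_\ell}{2^{12}J}\Big)\le\theta_\ell^{-16}.$$
Since $6N\theta_\ell^{-16}\le b_{\ell+1}$, (5) lets us discard the event that $b_{\ell+1}$ or more of the $E_k$ occur in this tier. By the inductive hypothesis, (13) holds for every needed unit of the tier. Hence $E_k$ occurs for every needed unit that reaches $W_{\ell+1}$. This completes the induction.

It follows that every needed unit of the tier satisfies (13) with $\ell=J+1$, and so
$$q_k\le\exp\big(-16(J+L/\ln N)\ln\Theta\big).$$
If $\Theta\ge\min(1/\varepsilon,N^{1/4})$, this is at most $\varepsilon^4$. Otherwise $\Theta=1/u$ and $u>\max(\varepsilon,m^{-1/4})$, and the bound is at most $u^{16}\le u/100=q$. This proves (11).

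*Step 4: The shortfall.* Call a unit *wasted* if it is needed, has $q_k\le q$ and is idle. Each unit is wasted with conditional probability at most $q$. Let $Z$ be the number of wasted units. By (11) and (5), with probability at least $1-2\varepsilon^2$ both of the following hold:

- every needed unit that is idle is wasted;
- for every $k>k_0$, at most $k/4$ wasted units have index at most $k$.

Suppose that they hold. If some unit above $k_0$ is not needed, let $k$ be the lowest such unit. Then $\Delta_k<k/2$, and at least $k-1-k_0-k/4$ of the units strictly between $k_0$ and $k$ are used. Hence $\Delta_{k_0}\le(k_0+1-k/4)^+\le k_0$. If instead all units above $k_0$ are needed, then $\Delta_{k_0}=(s-m+k_0+Z)^+$. Therefore
$$\mathbb E(\Delta_{k_0}-k_0)^+\le2\varepsilon^2m+\mathbb E\big(Z-(m-s)\big)^+ .$$

If $q=\varepsilon^4$, the last term is at most $\mathbb EZ\le\varepsilon^4m$. Otherwise $q=u/100$ and $u^2m>\sqrt m>L^2$. By (5) and (6), we then have $Z\le um/2\le m-s$ except with probability $2^{-um/2}+e^{-u^2m/12}\le\varepsilon^2$. In both cases (10) follows. ∎

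**Proof of Proposition 4, lower bound.** *Step 1: The instance.* In this proof put $J=\lfloor\frac12\log_2L\rfloor$ and $a_\ell=2^{\ell-J}L$, so that $a_1\ge2\sqrt L$ and $a_J=L$. Let $v_\ell=e^{-a_{\ell-1}}$ for $2\le\ell\le J$, and let $v_1=1-\sum_{\ell\ge2}v_\ell\ge\frac12$. Put $d_\ell=\lceil24a_\ell/v_\ell\rceil$.

There are $J$ classes of products. Class $\ell$ has one product for each tuple in $\{1,\dots,m\}^{d_\ell}$, and these products share a total rate of $v_\ell m$ equally. The overall rate is $m$. Unit $j$ of $B$ can process the products whose tuples contain $j$.

A product $i$ of class $\ell$ has skill cost $w_i=\lambda_i/a_\ell$. If $\lambda^{\ell}(r)$ denotes the total rate of class-$\ell$ products in $r$, then
$$f(r)=\sum_\ell\lambda^{\ell}(r)/a_\ell. \tag{14}$$
Each unit of $B$ has $\lambda^{\ell}(r)\le v_\ell d_\ell\le25a_\ell$, so $f(B)\le25Jm$. We fix $\varepsilon$ and take $m$ large.

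*Step 2: In hindsight, $B$ is almost fully used.* Let $A$ be a set of $zm$ units. First suppose that $\varepsilon\le z\le10^{-4}$. Let $\ell\geq1$ be the smallest index with $\ln(1/z)\le2a_\ell$. Then $v_\ell\ge\sqrt z$. The number of requests that some unit of $A$ can process is Poisson, with mean at least
$$mv_\ell(1-e^{-zd_\ell})\ge\tfrac m2\min(\sqrt z,\,24a_\ell z)\ge4mz\ln(e/z).$$
A Poisson variable $P$ with mean $\mu$ satisfies $\mathbb P(P<zm)\le e^{zm-(1-1/e)\mu}$. So this number is below $zm$ with probability at most $e^{-1.5mz\ln(e/z)}$. There are at most $e^{mz\ln(e/z)}$ sets $A$ of this size.

Next suppose that $10^{-4}<z\le1-\varepsilon$, and put $y=1-z$ and $d=\min_\ell d_\ell\ge\sqrt L$. The number of requests that no unit of $A$ can process is Poisson with mean at most $my^d$. It reaches $ym$ with probability at most $(ey^{d-1})^{ym}$. There are at most $(e/y)^{ym}$ sets of this size, and $e^2y^{d-2}\le\frac12$.

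The total number of requests is $m+o(m)$ with probability tending to 1. By a union bound, with probability tending to 1, every $A$ with $\varepsilon\le z\le1-\varepsilon$ can process at least $|A|-o(m)$ requests. By monotonicity, every set $A$ can then process at least $|A|-\varepsilon m-o(m)$ requests. The deficiency form of Hall's theorem gives $\nu\ge(1-2\varepsilon)m$ for large $m$. Hence any $K$ and $\pi$ satisfying (3) leave at most $3\varepsilon m$ units idle in expectation.

*Step 3: Every time scale needs expensive units.* Fix such $K$ and $\pi$, and let $x\in[\sqrt\varepsilon,1]$. Call a unit *cheap* if $f(r)\le J^2/(128x)$. We claim that at least $xm/2$ units are not cheap.

Suppose otherwise. In expectation at least $xm$ units are free at time $1-x$, so at least $xm/2$ cheap units are. Define
$$z_\ell(r)=\frac1{a_\ell}\sum_{j\le\ell}\lambda^{j}(r),\qquad I(r)=\Big\{\ell:z_\ell(r)\le\frac J{32x}\Big\}.$$
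By (14), $\sum_\ell z_\ell(r)\le2f(r)$. Thus $|I(r)|\ge J/2$ for every cheap unit. By the pigeonhole principle, there is a group of cheap units with a common set $I(r)=I$, of which at least $2^{-J-1}xm$ are free at time $1-x$ in expectation.

Divide $(1-x,1]$ into $|I|$ equal phases, labeled by the elements of $I$ in increasing order. Each has length at most $2x/J$. During phase $\ell$, a unit of the group sees no request of classes $1,\dots,\ell$ that it can process with conditional probability at least $e^{-a_\ell/16}$. It can then be used in this phase only by a request of a higher class. The expected number of such requests in the phase is at most $2xme^{-a_\ell}$.

Let $y$ be the expected number of free units of the group, divided by $xm$. If $y\ge e^{-a_\ell/8}$ at the start of phase $\ell$, then at its end
$$y\ge e^{-3a_\ell/16}-2e^{-a_\ell}\ge e^{-a_\ell/4}.$$
The hypothesis holds for the first phase because $2^{-J-1}\ge e^{-a_1/8}$. It passes to later phases because $a_{\ell+1}=2a_\ell$. The expected number of idle units is therefore at least $e^{-L/4}xm\ge\varepsilon^{3/4}m>3\varepsilon m$. This contradiction proves the claim.

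Substituting $t=J^2/(128x)$ in the claim gives
$$f(K)=\int_0^\infty\#\{k:f(r_k)>t\}\,dt\ge\int_{J^2/128}^{J^2/(128\sqrt\varepsilon)}\frac{J^2m}{256\,t}\,dt=\frac{J^2Lm}{512}.$$
Hence $f(K)/f(B)=\Omega(JL)=\Omega(L\ln L)$.

For equal skill costs, split each product $i$ into $\lceil w_i/\min_jw_j\rceil$ variants that share its rate and its skill cost equally. Identity (14) and the whole argument are unchanged. All skill costs are now within a factor of 2 of one another, so making them equal changes the ratio by at most a factor of 2. ∎

**Proof of Proposition 5.** In this proof $L=\ln(1/\delta)$ and $c_1=\min(c,c'-c)$, and implied constants may depend on $c,c',\lambda$. Let $T(d)$ be the number of units with more than $d$ skills.

Suppose that the expected numbers of idle units and of lost requests are both at most $\zeta\lambda n$, with $\zeta\le1/e$. Then $m\ge(1-\zeta)\lambda n$, so in expectation at least $\lambda n(x-\zeta)$ units are free at time $1-x$. Proposition 2 with $\Lambda=\lambda n$ gives
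$$T(d)\ge\frac nd\Big(\ln\frac1{\zeta\lambda d}-2\Big)\qquad\text{for }\ \ln\frac1\zeta\le\lambda d\le\frac1\zeta. \tag{15}$$

*Part 3.* Let $\zeta\lambda n>0$ be the larger of the two expectations, so that $X\ge c_1\zeta\lambda n$. This suffices if $\zeta>1/100$. Otherwise, (15) shows that some unit has more than $e^{-3}/(\zeta\lambda)$ skills. Since $m\ge\lambda n/2$,
$$X\ge c_1\zeta\lambda n+\frac{\delta n}{2e^3\Gamma\zeta}\ge Cn\sqrt{\delta/\Gamma}.$$

*Lower bound in part 1.* If $X\le n\delta L^2$, then (15) holds with $\zeta=\delta L^2/(c_1\lambda)$. Integrating it gives, uniformly in $0\le\alpha<\beta\le1$,
$$\int_{\delta^{-\alpha}}^{\delta^{-\beta}}T(t)\,dt\ge nL^2\Big(\int_\alpha^\beta(1-z)\,dz-o(1)\Big). \tag{16}$$
The total number of skills is $\int_0^\infty T$, so $X\ge(\frac12-o(1))n\delta L^2$.

*Part 2.* Here $\int_0^\infty T\le(\frac12+o(1))nL^2$. The lower bounds (16) on $[1,d/2]$ and $[d,1/\delta]$ already add up to $(\frac12-o(1))nL^2$. Therefore
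$$\int_d^\infty T=\big(\tfrac12(1-\beta)^2+o(1)\big)nL^2,\qquad d\,T(d)\le2\int_{d/2}^dT=o(nL^2).$$
By (15), we also have $d\,T(d)\ge(1-\beta-o(1))nL$. Thus $T(d)=nd^{-1+o(1)}$. The units with more than $d$ skills hold $d\,T(d)+\int_d^\infty T$ skills, which is the stated fraction of the total.

*Upper bound in part 1.* Fix $\eta\in(0,1/10)$. Choose $x_0\in(0,1)$ such that $1-e^{-\lambda(1-2\eta)x}\ge(1-3\eta)\lambda x$ for $0\le x\le x_0$. Put $m=\lfloor\lambda n\rfloor$ and $x_k=k/m$. Use the graded portfolio with $h_i=1$, deadlines $1-\eta x_k$, and intensities
$$p_k=\frac{\ln(x_k/\delta)+\eta L}{(1-4\eta)k}+\frac{4L}{x_0m}\qquad\text{for } k>\delta m,$$
with $p_k=0$ for $k\le\delta m$. For large $n$, the expected number of skills is at most
$$n\sum_kp_k\le n\Big(\frac{1/2+\eta}{1-4\eta}L^2+\frac{4L}{x_0}+1\Big). \tag{17}$$

Let $W_k=(1-(1-\eta)x_k,\ 1-\eta x_k]$ and $\kappa=\lceil3L/\ln L\rceil$. Fix a small $\delta$ and let $n\to\infty$. With probability tending to 1, the following hold for all $k>\delta m$:

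- (a) At least $m-k+\frac34\eta k$ requests arrive before $W_k$.
- (b) Products with more than $\kappa$ requests account for at most $\eta\delta m/4$ requests.
- (c) At least $n(1-e^{-\lambda(1-2\eta)x_k})-o(n)$ distinct products are requested in $W_k$.

These follow from the law of large numbers. Uniformity in $k$ comes from approximating the intervals from within on a finite grid. For (b), the expected number of requests in question is $\lambda n\,\mathbb P(\mathrm{Poisson}(\lambda)\ge\kappa)\le\lambda n(e\lambda/\kappa)^\kappa\le\delta^2\lambda n$. Fix a demand sequence satisfying (a)–(c).

By (a) and (b), the requests of $R_k$ that arrive before $W_k$ include at least $\eta k/(2\kappa)$ distinct products. Call a unit $k>\delta m$ *late* if it can process none of these requests. Its conditional probability of being late is at most $q=e^{-\eta^2L/(2\kappa)}$, which tends to 0 with $\delta$.

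A unit $j>k$ can serve a request in $W_k$ only if it is late and, because of its deadline, $j\le k/\eta$. By (5), with probability tending to 1 as $n\to\infty$, there are at most $6qk/\eta$ such units for every $k>\delta m$. Combine this with (c), taking $\delta$ small and then $n$ large. We obtain
$$h(R_k\cap W_k)\ge\begin{cases}(1-4\eta)k,&\text{if } \delta<x_k\le x_0,\\ x_0m/2,&\text{if } x_k>x_0.\end{cases}$$

Whether this inequality holds is determined by $\mathcal H_k$. When it does, unit $k$ is idle with conditional probability at most $\delta^{1+\eta}/x_k$ in the first case, and at most $\delta^2$ in the second. The expected number of idle units is thus at most
$$\delta m+\delta^{1+\eta}(L+1)m+\delta^2m+o(n)\le2\delta m .$$
The expected number of lost requests exceeds the expected number of idle units by $\lambda n-m<1$.

By (4) and (17), some realization of the portfolio therefore has excess cost at most $\big(\frac{1/2+\eta}{1-4\eta}+o(1)\big)n\delta L^2$. Letting $\eta$ tend to 0 sufficiently slowly with $\delta$ completes the proof. ∎
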